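# A SHORT PROOF OF MÜLLER'S OPTIMALITY EQUATION FOR WEAKLY COMPLETE SETS OF STRATEGIES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Müller [5, Section 14] proved the optimality equation for decision problems with discrete time, countably many states and finite or infinite horizon. He assumes that the mean rest costs have integrable positive parts and that the set of admissible strategies is weakly complete. We prove his theorem under the same assumptions, with the value $-\infty$ allowed.

The usual proof selects nearly optimal continuations for the individual states and merges them recursively. Ours needs neither the selection nor the recursion. Weak completeness is applied to one pair of strategies, and the resulting inequality is used twice. Sections 1–3 recall the setting, Sections 4–6 contain the proof, and Section 8 discusses earlier work.

## 1. The dynamic system

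The model is that of [5]. It consists of:

(a) a *horizon* $N\leqslant\infty$, a nonempty countable set $\mathscr S$ of *states* and a nonempty set $\mathscr D$ of *decisions*. The set of *histories* $h_n=(s_0,d_0,\ldots,d_{n-1},s_n)$ is denoted by $\mathscr H_n$;

(b) an *initial distribution* $p_0$ and *transition laws* $p_{n+1}(\cdot\,|h,d)$ on $\mathscr S$, where $h\in\mathscr H_n$ and $d\in\mathscr D$;

(c) *cumulative costs* $k_n:\mathscr H_n\to\mathbf R$ with $k_0=0$, which define the *step costs*
$$c_{n+1}(h,d,s):=k_{n+1}(h,d,s)-k_n(h);$$

(d) a set $\Theta$ of *admissible strategies* $\vartheta=(\delta_n)_{0\leqslant n<N}$, with decision functions $\delta_n:\mathscr H_n\to\mathscr D$.

For $N=\infty$, the total cost $k_N$ is an extended real function of the infinite history, measurable in the states under each admissible strategy. How it is obtained from the $k_n$ plays no role below.

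## 2. Notation

A strategy $\vartheta$ completes a sequence of states $\mathfrak s_n=(s_0,\ldots,s_n)$ to a history $h_n=h_n^\vartheta(\mathfrak s_n)$ by the rule $d_k=\delta_k(h_k)$. For this history we write
$$p_{n+1,\vartheta}(s|\mathfrak s_n):=p_{n+1}(s|h_n,\delta_n(h_n)),\qquad c_{n+1,\vartheta}(\mathfrak s_n,s):=c_{n+1}(h_n,\delta_n(h_n),s).\tag{1}$$

Together with $p_0$, these transition laws determine the distribution $\mathbf P_\vartheta$ of the state process $(X_n)$. Put $\mathfrak S_n:=(X_0,\ldots,X_n)$. The sequence $\mathfrak s_n$ is *essential* for $\vartheta$ if $\mathbf P_\vartheta(\mathfrak S_n=\mathfrak s_n)>0$. Sums weighted by a transition law always run over the states of positive probability.

The *rest cost* and, for essential $\mathfrak s_n$, the *mean rest cost* are
$$R_{n+1,\vartheta}:=k_N(h_N^\vartheta(\mathfrak S_N))-k_n(h_n^\vartheta(\mathfrak S_n)),\qquad v_{n,\vartheta}(\mathfrak s_n):=\mathbf E_\vartheta(R_{n+1,\vartheta}\,|\,\mathfrak S_n=\mathfrak s_n).$$
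Müller's integrability assumption is the following.

**(V)** For all $\vartheta\in\Theta$ and all $n$, these conditional expectations exist in the extended sense, and $\mathbf E_\vartheta\big(v_{n,\vartheta}(\mathfrak S_n)^+\big)<\infty$.

Let $\Theta_n(\vartheta)$ be the set of admissible strategies that share $\delta_0,\ldots,\delta_n$ with $\vartheta$, and let $\Theta_{-1}(\vartheta):=\Theta$. The quantities (1) are the same for all members of $\Theta_n(\vartheta)$. If $\mathfrak s_n$ is essential for $\vartheta$, it is therefore essential for all members of $\Theta_{n-1}(\vartheta)$, and we may define
$$v^*_{\vartheta|n}(\mathfrak s_n):=\inf_{\eta\in\Theta_{n-1}(\vartheta)}v_{n,\eta}(\mathfrak s_n).\tag{2}$$

## 3

DEFINITION ([5, Section 6]). The set $\Theta$ is *weakly complete* if the following holds whenever $0\leqslant n<N$ and $\mathfrak s_n$ is essential for $\eta\in\Theta$. Given $\zeta_1,\zeta_2\in\Theta_n(\eta)$ and $\varepsilon>0$, some $\zeta\in\Theta_n(\eta)$ satisfies
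$$v_{n+1,\zeta}(\mathfrak s_n,s)\leqslant\min\big(v_{n+1,\zeta_1}(\mathfrak s_n,s),\,v_{n+1,\zeta_2}(\mathfrak s_n,s)\big)+\varepsilon\tag{3}$$
for all $s$ with $p_{n+1,\eta}(s|\mathfrak s_n)>0$.

## 4

For a function $f$ on a countable set $S$ we abbreviate $\sum_{s\in S}f(s)$ to $\sum f$.

LEMMA. *Let $\mathscr G$ be a nonempty set of functions $f:S\to[-\infty,\infty)$ with $\sum f^+<\infty$. Put*
$$m:=\inf_{f\in\mathscr G}\sum f,\qquad f_*(s):=\inf_{f\in\mathscr G}f(s).$$
*If*
$$\sum\min(f,g)\geqslant m\qquad\text{for all }f,g\in\mathscr G,\tag{4}$$
*then $\sum f_*=m$.*

*Proof.* Since $f_*\leqslant f$ for all $f\in\mathscr G$, the sum $\sum f_*$ exists and is at most $m$. We may thus assume $m>-\infty$, so that every $f\in\mathscr G$ is absolutely summable. As $\min(f,g)=f-(f-g)^+$, condition (4) reads
$$\sum(f-g)^+\leqslant\sum f-m\qquad(f,g\in\mathscr G).\tag{5}$$

Keep a single term on the left and take the supremum over $g$. This gives
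$$0\leqslant f(s)-f_*(s)\leqslant\sum f-m\qquad(f\in\mathscr G,\ s\in S).$$
Hence any sequence $g_k\in\mathscr G$ with $\sum g_k\to m$ converges pointwise to $f_*$.

Now fix $f$, put $g=g_k$ in (5) and let $k\to\infty$. The terms are nonnegative and each finite partial sum passes to the limit, so
$$\sum(f-f_*)\leqslant\sum f-m.$$
That is, $\sum f_*\geqslant m$. ∎

## 5. A recurrence formula

Assume (V), let $n<N$, and let $\mathfrak s_n$ be essential for $\zeta\in\Theta$. Then
$$v_{n,\zeta}(\mathfrak s_n)=\sum_s p_{n+1,\zeta}(s|\mathfrak s_n)\,\big[c_{n+1,\zeta}(\mathfrak s_n,s)+v_{n+1,\zeta}(\mathfrak s_n,s)\big],\tag{6}$$
and the positive parts of the terms have a finite sum.

To see this, condition on $\mathfrak S_n=\mathfrak s_n$. By (V), the mean of $R_{n+1,\zeta}$ exists and is less than $+\infty$, so $R_{n+1,\zeta}^+$ is integrable. Since $R_{n+1,\zeta}=c_{n+1,\zeta}(\mathfrak S_{n+1})+R_{n+2,\zeta}$, the term with index $s$ in (6) is the integral of $R_{n+1,\zeta}$ over the event $\{X_{n+1}=s\}$. Summation over these disjoint events gives both assertions.

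## 6. The optimality equation

THEOREM (Müller). *Assume* (V), *and let $\Theta$ be weakly complete. If $0\leqslant n<N$ and $\mathfrak s_n$ is essential for $\vartheta\in\Theta$, then*
$$v^*_{\vartheta|n}(\mathfrak s_n)=\inf_{\eta\in\Theta_{n-1}(\vartheta)}\ \sum_s p_{n+1,\eta}(s|\mathfrak s_n)\,\big[c_{n+1,\eta}(\mathfrak s_n,s)+v^*_{\eta|n+1}(\mathfrak s_n,s)\big].\tag{7}$$

*Proof.* Fix $\eta\in\Theta_{n-1}(\vartheta)$, and write $p(s):=p_{n+1,\eta}(s|\mathfrak s_n)$ and $c(s):=c_{n+1,\eta}(\mathfrak s_n,s)$. On $S:=\{s:p(s)>0\}$ consider the functions
$$f_\zeta(s):=p(s)\,[c(s)+v_{n+1,\zeta}(\mathfrak s_n,s)],\qquad\zeta\in\Theta_n(\eta).$$
By Section 5, $\sum f_\zeta^+<\infty$ and $\sum f_\zeta=v_{n,\zeta}(\mathfrak s_n)$.

Inequality (3) says that $f_\zeta\leqslant\min(f_{\zeta_1},f_{\zeta_2})+\varepsilon p$. Summing it gives $m\leqslant\sum\min(f_{\zeta_1},f_{\zeta_2})+\varepsilon$ for every $\varepsilon>0$. Thus (4) holds, and the Lemma yields
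$$\inf_{\zeta\in\Theta_n(\eta)}v_{n,\zeta}(\mathfrak s_n)=\sum_s p(s)\,\big[c(s)+v^*_{\eta|n+1}(\mathfrak s_n,s)\big].\tag{8}$$
As $\eta$ runs through $\Theta_{n-1}(\vartheta)$, the union of the sets $\Theta_n(\eta)$ is $\Theta_{n-1}(\vartheta)$. By (2), taking the infimum over $\eta$ in (8) therefore gives (7). ∎

The special forms of the equation given in [5] follow directly. Let $E_n$ be the set of decision functions used at time $n$ by admissible strategies, and put $\mathscr D_n(h):=\{\delta(h):\delta\in E_n\}$. The set $\Theta$ is *combinable* if it is the product of the $E_n$. It is *maximal* if, in addition, each $E_n$ contains every $\delta$ with $\delta(h)\in\mathscr D_n(h)$ for all $h$. For $h_n=h_n^\vartheta(\mathfrak s_n)$, with $\mathfrak s_n$ essential for $\vartheta\in\Theta$, put
$$w_n^*(h_n):=\inf\{v_{n,\eta}(\mathfrak s_n):\eta\in\Theta,\ h_n^\eta(\mathfrak s_n)=h_n\}.$$

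Each value in this set depends only on $h_n$ and on the decision functions of $\eta$ from time $n$ on. If $\Theta$ is combinable, the earlier decision functions may be replaced by those of $\vartheta$. Hence $w_n^*(h_n)=v^*_{\vartheta|n}(\mathfrak s_n)$, and likewise at time $n+1$. Moreover, every member of $E_n$ is then used by some $\eta\in\Theta_{n-1}(\vartheta)$. For combinable $\Theta$, under the assumptions of the Theorem, (7) thus becomes
$$w_n^*(h_n)=\inf_{d\in\mathscr D_n(h_n)}\sum_s p_{n+1}(s|h_n,d)\,\big[c_{n+1}(h_n,d,s)+w^*_{n+1}(h_n,d,s)\big].\tag{9}$$
Equivalently, one may put $d=\delta(h_n)$ and take the infimum over $\delta\in E_n$.

If $\Theta$ is maximal, (V) alone suffices for (9). Indeed, it is then admissible to follow $\eta$ through time $n$ and afterwards to follow whichever of $\zeta_1,\zeta_2$ has the smaller mean rest cost at $(\mathfrak s_n,s_{n+1})$. We use $\zeta_1$ in case of a tie or where these costs are undefined. This strategy satisfies (3) with $\varepsilon=0$.

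## 7

*Remark.* Weak completeness entered only through (4). Under (V), equation (7) therefore holds as soon as the family $(f_\zeta)$ satisfies (4) for each $\eta\in\Theta_{n-1}(\vartheta)$. Since $f_*\leqslant\min(f,g)$, condition (4) is also necessary for (8).

EXAMPLE. Condition (4) does not imply (3). Take $N=2$, $\mathscr S=\{1,2,\ldots\}$, $\mathscr D=\{0,1\}$, a fixed initial state, $p_1(s|\cdot)=2^{-s}$, any $p_2$, and the costs $k_1=0$, $k_2(h_2)=d_1$. Admit the strategies $\zeta_j$, $j\geqslant1$, where $\zeta_j$ chooses $d_0=0$ and chooses $d_1=1$ exactly when $s_1=j$.

Then $v_{1,\zeta_j}(s_0,\cdot)$ is the indicator function of $\{j\}$. For $n=0$ we have $m=\inf_j2^{-j}=0$, so (4) holds. But no admissible strategy satisfies (3) for $\zeta_1,\zeta_2$ and $\varepsilon<1$.

## 8

*Remark.* The model, the Theorem, the recurrence (6) and the special forms (9) are taken from Müller [5]. Weak completeness is a relative of Striebel's $\varepsilon$-lattice property [7].

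Müller exchanges infimum and expectation in his Lemma 7, whose idea he attributes to Bojdecki [1]. That proof has three steps:

(i) select a countable family of strategies that has the right infimum at every state;

(ii) pass recursively from minima of two functions to minima of finitely many, with errors $\varepsilon/2^j$;

(iii) apply monotone convergence to the running minima.

The closest general result is Giner's criterion [4], extended by Chancelier, De Lara and Tran [3, Theorems 6 and 9] to functions with integrable positive part. It characterizes the exchange of infimum and integral by the analogue of (4) for *all finite* subfamilies, so (4) is the two-function case of Giner's condition. The proof in [3] uses (i) and (iii), and a hypothesis on pairs is brought under the criterion by repeated application, as in (ii); see [3, Lemma 5]. The interchange principle of Bùi and Combettes [2, Theorem 1.2] is also proved through a countable subfamily, finite minima and monotone convergence. On a countable space there is a familiar variant that replaces (iii) by truncation to finitely many states. It still selects a strategy for each of these states and merges them by induction.

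The proof above omits (i) and (ii), and in place of (iii) it uses Fatou's inequality for series. The reason is that (5) already forces *every* sequence minimizing the sum to converge to the statewise infimum.

Two classical ideas are related to this step. Sequences that extremize an expectation are used to construct the essential supremum (see Neveu [6, Proposition II.4.1]), and a monotone net in $L^1$ with bounded integrals is a Cauchy net. I know of no earlier source for the twofold use of (5), which requires no monotonicity, or for the sufficiency of pairs in the Lemma.

## References

[1] T. Bojdecki, *Martyngały z czasem dyskretnym. Zarys teorii i przykłady zastosowań*, Wydawnictwa Uniwersytetu Warszawskiego, Warszawa 1977 (cited after [5]).

[2] M. N. Bùi and P. L. Combettes, *Interchange rules for integral functions*, arXiv:2305.04872 (2023).

[3] J.-P. Chancelier, M. De Lara and B. Tran, *Minimization interchange theorem on posets*, arXiv:2107.05903 (2021).

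[4] E. Giner, *Necessary and sufficient conditions for the interchange between infimum and the symbol of integration*, Set-Valued Var. Anal. **17** (2009) (result cited after [3]).

[5] P. H. Müller, *An optimality-equation for discrete stochastic decision problems with general sets of admissible strategies*, in: Sequential Methods in Statistics, Banach Center Publ. **16**, PWN, Warsaw 1985.

[6] J. Neveu, *Bases mathématiques du calcul des probabilités*, 2nd ed., Masson, Paris 1970.

[7] C. Striebel, *Optimal Control of Discrete Time Stochastic Systems*, Lecture Notes in Econom. and Math. Systems **110**, Springer-Verlag, Berlin 1975.
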